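# The Price of Crowd in Incentivized Online Learning: Cube-Root Regret under Regular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized online learning (IOL), a principal pays $N$ agents with private costs to pull $K$ arms with unknown rewards over $T$ slots, and fairness caps limit how often each agent works. Wang, Gao, and Huang obtained regret $\tilde O(\sqrt T)$ and showed that a large crowd makes pulling arms cheaper. We show that it also makes learning harder, and we determine by how much.

Suppose the costs are independent, with densities bounded above and away from zero on $[c_{\min},1]$, and each cap is $\alpha/N$ with $\alpha\le K$. If $c_{\min}>0$ and $N\le(\alpha/K)^{3/2}\sqrt T$, every policy has worst-case regret $\Omega(K(NT)^{1/3})$. We give a mechanism that is truthful in each slot, never exceeds a cap, and has regret $O(K(NT)^{1/3}+KN\ln^3T)$. The bounds match up to constants when, in addition, $N\le\sqrt T/\ln^{9/2}T$. We also construct instances on which the cube-root loss is caused by the caps alone.

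## I. INTRODUCTION

### A. Background and Motivation

The IOL framework of [1] describes a learner who must hire others to act, as in crowdsensing or edge computing. The mechanism of [1] combines optimistic reward estimates, dual gradient descent, and a VCG auction. Its regret, fairness violation, and deficit are all $\tilde O(\sqrt T)$ for a fixed crowd.

That work also identifies a *power of crowd*. When the costs have suitable densities, the best attainable welfare per slot is within $O(1/N)$ of the ideal in which every pull costs $c_{\min}$. For $N\approx T^\beta$, the guarantees remain sub-linear as long as $\beta<1/3$.

We ask how far these guarantees can be improved. The answer depends on an interaction between the crowd and the caps. In a large crowd, the caps raise the shadow price of labor until only an exceptionally cheap agent is worth hiring. An arm whose mean is $\Delta$ above the break-even level then finds such an agent about $N\Delta T$ times, and each of these pulls gains about $\Delta$. Recognizing the arm takes about $\Delta^{-2}$ pulls. The two counts agree at $\Delta=(NT)^{-1/3}$, where the welfare at stake is $(NT)^{1/3}$ per arm.

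### B. Main Results and Key Contributions

All results assume independent costs with densities bounded above and away from zero (Assumption 1).

- **Lower bound.** For $c_{\min}>0$, caps at least $\alpha/N$ with $\alpha\le K$, and $N\le(\alpha/K)^{3/2}\sqrt T$, regret $\Omega(K(NT)^{1/3})$ is unavoidable. This holds for every such cost distribution, even when it is known and the costs are public.
- **Matching mechanism.** For arbitrary caps and non-identical agents, our mechanism has zero violation, regret $O(K(NT)^{1/3}+KN\ln^3T)$, and deficit $O(K(NT)^{1/3})$. It needs $T$ and the density bounds, but not the distributions. As in [1], truthfulness holds slot by slot.
- **Price of crowd.** For identically distributed costs, $K\ge3$, caps $\alpha/N$ with $\alpha\le\min(K,N)/5$, and the same range of $N$, the lower bound holds for regret plus violation even when every arm is clearly profitable. Without caps, the regret on such instances is exponentially small in $N$.

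Section II discusses earlier work, and Section III sets up the model. Section IV describes the mechanism, Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. RELATED WORKS

Besides [1], two lines of research are close to this paper.

### A. Bandits with Observed Costs

With one agent, one arm, and no cap, IOL is equivalent to bidding in repeated second-price auctions with an unknown value [2], and it is related to the one-armed bandit with covariates [3]. The closest work is by Achddou, Cappé, and Garivier [4], who identified the difficulty caused by rare observations near the edge of the price distribution. For densities bounded above and away from zero on $[0,1]$, they proved an $\Omega(T^{1/3})$ bound for explore-then-greedy strategies. They also showed that another strategy has worst-case regret $O(\ln^2T)$, because the reward variance vanishes at that edge.

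Our lower bound uses the same scarcity of observations. It applies to all policies, since a positive $c_{\min}$ or a binding cap moves the edge to a point of constant variance. It also gives the dependence on $N$ and $K$. General algorithms for bandits with resource constraints [5], [6] have square-root guarantees.

### B. Online Allocation with Long-Term Constraints

When values are seen before each decision, re-solving with the remaining budget [7] gives near-logarithmic regret under non-degeneracy and quadratic growth of the dual [8], [9]. Chen and Wang [10] remove both conditions for classes of accept/reject problems with a known distribution. Gao et al. [11] obtain $O(T^{1/3})$ with first-order methods under quadratic growth, a rate that reflects the method rather than unknown rewards. Dai, Golrezaei, and Jaillet [12] obtain $\tilde O(\sqrt T)$ with forward-looking agents, whom we do not consider.

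Quadratic growth fails in IOL. With one arm of mean one, uniform costs on $[0,1]$, and caps $1/N$, the dual grows as $\lambda^{N+1}/(N+1)$ along the diagonal. We replace it by a variance inequality for random matchings (Lemma 1).

Several of our tools are borrowed. The auction is that of [1]. The reward index is MOSS [13], shifted downward as in [14]. The dual update is the Online Newton Step [15]. Deriving fast rates from a second-order regret bound and a variance inequality follows [16].

## III. SYSTEM MODEL

### A. IOL Framework

In slot $t\le T$, arm $k$ has reward $r_k^t\in[0,1]$. The reward vectors are IID over time with unknown mean $\bar r$, and a reward is observed only if its arm is pulled. Agent $n$ privately sees his cost $c^t_{n,k}$ for each arm. The principal chooses an assignment $x^t\in\mathcal X$, where $\mathcal X\subset\{0,1\}^{N\times K}$ is the set of matchings, and pays $y^t_n$ to agent $n$. Let $f_n(x)=\sum_kx_{n,k}$, and let $\phi_n\in[0,1]$ be the cap of agent $n$. We take $T\ge3$.

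**Assumption 1 (Regular costs).** *The costs are independent over $n,k,t$ and independent of the rewards. The cost $c^t_{n,k}$ has CDF $G_{n,k}$ and a density on $[c_{\min},1]$ with values in $[\ell,L]$, where $c_{\min}\ge0$ and $0<\ell\le1\le L$.*

The baseline $S^*$ is the maximum of $\mathbb E\sum_{n,k}(\bar r_k-c_{n,k})x_{n,k}(c)$ over possibly randomized rules $x(\cdot)$ with $\mathbb E f_n(x(c))\le\phi_n$ for all $n$. Let $S_t=\sum_{n,k}(\bar r_k-c^t_{n,k})x^t_{n,k}$. Following [1], define

$$\mathtt{Reg}(T)=TS^*-\sum_t\mathbb E S_t,\qquad \mathtt{Vio}(T)=\sum_n\mathbb E\Big(\sum_tf_n(x^t)-\phi_nT\Big)^+,$$

$$\mathtt{Pro}(T)=\sum_t\mathbb E\Big[\sum_{n,k}r_k^tx_{n,k}^t-\sum_ny_n^t\Big].$$

The degradation is $\mathtt{Deg}(T)=\mathtt{Reg}(T)+T(S^\dagger-S^*)$. Here $S^\dagger$ is the maximum of $\sum_k(\bar r_k-c_{\min})p_k$ over $p\in[0,1]^K$ with $\sum_kp_k\le\sum_n\phi_n$.

A *policy* is any randomized rule that selects $x^t$ from past observations and the current true costs. It may know the cost distributions. This covers every mechanism and every behavior of the agents, provided that they have no side information on the rewards.

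### B. Matching Notation

For $r\in\mathbb R^K$ and $\mu\in\mathbb R^N$, let $r\ominus\mu$ be the matrix with entries $r_k-\mu_n$. Given a matrix $a$, the *weight* of edge $(n,k)$ is $a_{n,k}-c_{n,k}$. Define

$$h(a,c)=\max_{x\in\mathcal X}\langle a-c,x\rangle,\qquad\Psi(a)=\mathbb E\,h(a,c).$$

Let $x(a,c)$ be a maximizer that uses only edges of positive weight. It is almost surely unique. The expected loss from optimizing for $a$ when the correct matrix is $a'$ is

$$B(a',a)=\Psi(a')-\mathbb E\langle a'-c,x(a,c)\rangle\ge0.$$

## IV. MECHANISM DESIGN

Our mechanism $\mathfrak B$ keeps the auction of [1] and changes both of its inputs: the reward estimate $\hat r^t$ and the multiplier $\lambda^t$. Its parameters are

$$\Delta=(LNT)^{-1/3},\qquad\kappa=\frac{8K\ln T}{\ell},\qquad\gamma=\frac1{12\kappa}.$$

### A. Auction

**Auction 1.** *Given a matrix $a$ and bids $\hat c\in[c_{\min},1]^{N\times K}$, assign $x=x(a,\hat c)$ and pay*

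$$y_n=\sum_k\hat c_{n,k}x_{n,k}+h(a,\hat c)-h_{-n}(a,\hat c),$$

*where $h_{-n}$ is the maximal weight of an assignment without agent $n$.*

### B. Estimated Reward

Let $\tilde r_k(j)$ be the average of the first $j$ observations of arm $k$. Set $U_k(0)=1$. For $j\ge1$, let $U_k(j)$ be the projection onto $[0,1]$ of

$$\tilde r_k(j)+\omega(j)-\Delta,\qquad\text{where }\ \omega(j)=2\sqrt{\frac1j\Big(\ln\frac1{j\Delta^2}\Big)^+}. \tag{1}$$

If arm $k$ has been pulled $j$ times before slot $t$, then $\hat r_k^t=U_k(j)$.

### C. Multipliers

Agent $n$ starts with a quota of $\lfloor\phi_nT\rfloor$ pulls and is *exhausted* once it is used up. Time is divided into blocks. When $R\ge3$ slots and a quota vector $b$ remain, the next block has $s=\lfloor R/3\rfloor$ slots and target $\rho=b/R$. Within the block, define

$$\Lambda=\{\lambda\in[0,1]^N:\langle\lambda,\rho\rangle\le K\},\qquad \Lambda^t=\{\lambda\in\Lambda:\lambda_n=1\text{ if $n$ is exhausted before slot }t\}.$$

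A block contains at most $sK$ pulls. Hence $\Lambda^t$ contains the indicator vector of the exhausted agents and is nonempty. After slot $t$, set $u^t=\rho-f(x^t)$ and $A_t=A_{t-1}+u^t(u^t)^\top$, and update

$$\lambda^{t+1}=\arg\min_{\lambda\in\Lambda^{t+1}}\big\{\langle u^t,\lambda\rangle+\gamma\|\lambda-\lambda^t\|_{A_t}^2\big\}, \tag{2}$$

where $\|v\|_A^2=v^\top Av$.

**Algorithm 1: IOL Mechanism $\mathfrak B$**

1. While at least three slots remain, start a block. Reset $A$ to the identity and $\lambda$ to the indicator vector of the exhausted agents.
2. In each slot of the block, run Auction 1 with $a^t=\hat r^t\ominus\lambda^t$. Then update by (1) and (2).
3. In the remaining slots (at most two), assign nobody and pay nothing.

## V. PERFORMANCE ANALYSIS

### A. Limits of All Policies

**Theorem 1.** *Let Assumption 1 hold. Suppose $0<\alpha\le K$, $\phi_n\ge\alpha/N$ for all $n$, and*

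$$N\le(\alpha/K)^{3/2}\sqrt T. \tag{3}$$

*Fix any policy.*

*(i) If $c_{\min}>0$, there are Bernoulli rewards for which*

$$\mathtt{Reg}(T)\ge C_1K(NT)^{1/3},$$

*where $C_1>0$ depends only on $\ell$, $L$, and $c_{\min}$.*

*(ii) Suppose $K\ge3$, $\phi_n=\alpha/N$, $\alpha\le\min(K,N)/5$, and all costs have the same distribution, with $c_{\min}=0$ allowed. There are Bernoulli rewards, all with means at least $c_{\min}+1/(4L)$, for which*

$$\mathtt{Reg}(T)+\mathtt{Vio}(T)\ge C_2K(NT)^{1/3},$$

*where $C_2>0$ depends only on $\ell$ and $L$.*

Condition (3) is equivalent to $K(NT)^{1/3}\le\sqrt{\alpha KT}$. At the end of this range, the lower bound therefore reaches the rate $\sqrt{\alpha KT\ln T}$ of [1], apart from the logarithm.

### B. Performance of Mechanism $\mathfrak B$

**Theorem 2.** *Let Assumption 1 hold, with arbitrary caps. In mechanism $\mathfrak B$, truthful bidding maximizes an agent's payoff in the current slot whatever the others bid, and this payoff is nonnegative. Under truthful bidding, for an absolute constant $C$,*

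$$\mathtt{Reg}(T)\le45K(LNT)^{1/3}+\frac{CKN\ln^3T}{\ell},\qquad\mathtt{Vio}(T)=0,\qquad\mathtt{Pro}(T)\ge-7K(LNT)^{1/3}.$$

### C. Price of Crowd

The instances of Theorem 1(ii) become easy once the caps are removed.

**Theorem 3.** *Let Assumption 1 hold. Suppose $\phi_n=1$ for all $n$, $\bar r_k\ge c_{\min}+1/(4L)$ for all $k$, and $N\ge8LK/\ell$. Running Auction 1 in every slot with all entries of $a$ equal to $c_{\min}+1/(4L)$ gives*

$$\mathtt{Reg}(T)\le K^2Te^{-\ell N/(32L)}.$$

Thus, on profitable arms, a larger crowd drives the regret to zero without caps, and raises the unavoidable loss with them.

**Corollary 1.** *Let Assumption 1 hold with fixed $\ell$, $L$, and $c_{\min}>0$, and let $\phi_n=\alpha/N$ with $0<\alpha\le K$.*

*(i) If $N\le\sqrt T\min\{(\alpha/K)^{3/2},\ln^{-9/2}T\}$, the minimax regret over reward distributions is $\Theta(K(NT)^{1/3})$. This order is the same for unrestricted policies and for per-slot truthful mechanisms with zero violation.*

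*(ii) Fix $K$ and $\alpha$, and let $N=\Theta(T^\beta)$ with $0\le\beta<1/2$. The minimax regret is $\Theta(T^{(1+\beta)/3})$. If the agents are identically distributed, $\mathfrak B$ also has $\mathtt{Deg}(T)=O(T^{1-\beta})$.*

TABLE I: Guarantees for identically distributed agents in the setting of Corollary 1(ii)

| | [1], $\beta<1/3$ | Mechanism $\mathfrak B$, $\beta<1/2$ |
|---|---|---|
| Regret | $O(\sqrt{T\ln T})$ | $O(T^{(1+\beta)/3})$, optimal |
| Violation | $O(T^{(1+3\beta)/2})$ | $0$ |
| Deficit | $O(\sqrt{T\ln T})$ | $O(T^{(1+\beta)/3})$ |
| Degradation | $O(T^{1-\beta})$ | $O(T^{1-\beta})$ |

## VI. CONCLUSION

In the setting of Table I, the crowd reduces the welfare lost to costs to $O(T/N)$ and raises the welfare lost to learning to $\Theta((NT)^{1/3})$. These rates meet at $N=\sqrt T$. We have not determined the optimal deficit, nor the optimal regret outside the range of Corollary 1. The $\tilde O(\sqrt T)$ guarantees of [1] also hold without Assumption 1, and we do not improve them in that generality.

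The appendices contain the following material.

- Appendices A and B prove Theorems 1 and 2.
- Appendix C proves Theorem 3 and Corollary 1.
- Appendices D and E establish four lemmas needed in Appendix B.

## APPENDIX A

**Proof of Theorem 1.** Step I builds a family of instances, Step II bounds the loss on each, and Step III shows that no policy can tell them apart.

**Step I:** In case (i), let $\lambda_0=0$. In case (ii), let $\lambda_0=1-z_0$, where $z_0$ is the median of the common CDF $G$. Put

$$m=c_{\min}+\lambda_0,\qquad\nu=\min(m,1-m),\qquad\delta=\frac{\nu}{6L},\qquad\varepsilon=\delta(NT)^{-1/3}.$$

The density bound gives $\nu\ge\min(c_{\min},1/L)$ in case (i), and $\lambda_0,\nu\ge1/(2L)$ in case (ii). Since $\nu\le1/2$ and $\alpha\le\min(K,N)$, condition (3) gives

$$KNL\varepsilon\le\alpha/12,\qquad KL\varepsilon\le1/12,\qquad NL\varepsilon\le1/12. \tag{4}$$

There will be $K_0\ge K/3$ *test arms*, with independent Bernoulli rewards of means $m+\sigma_k\varepsilon$, where $\sigma_k\in\{-1,1\}$. We measure weights with $a=\bar r\ominus\lambda_0\mathbf 1$, so that $a_{n,k}=c_{\min}+\sigma_k\varepsilon$ on a test arm. Define

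$$\Gamma_\sigma=\sum_t\mathbb E_\sigma\big[h(a,c^t)-\langle a-c^t,x^t\rangle\big].$$

*Case (i).* All arms are test arms, and all sign vectors are allowed. Agent $n$ has a positive edge with probability at most $KL\varepsilon\le\phi_n$. Hence $x(a,\cdot)$ respects the caps, and $S^*\ge\Psi(a)$.

*Case (ii).* Arrange $K_0=2\lfloor K/3\rfloor$ test arms in pairs, and allow the sign vectors that have opposite signs within each pair. The other $K_1\ge K/3$ arms are *reference arms*, with independent Bernoulli rewards of mean $m+w$. We choose $w\in[0,\bar w]$, where $(1-G(c_{\min}+\bar w))^{K_1}=1/2$. Since $c_{\min}+\bar w\le z_0$, we have $m+w\le1$. All means are at least $m-\delta\ge c_{\min}+1/(4L)$.

Consider the expected number of edges in $x(a,c)$. It is continuous in $w$, because the maximizer is almost surely unique. It does not depend on $\sigma$, by symmetry within the pairs.

- At $w=0$, it is at most $KNL\varepsilon<\alpha$.
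- At $w=\bar w$, an agent has a positive reference edge and no positive test edge with probability at least $11/24>1/3$. So his best edge is positive and leads to a given reference arm with probability at least $1/(3K_1)$. That arm is then used, since otherwise moving the agent to it would increase the weight. The expected number of edges is therefore at least
$$K_1\big(1-e^{-N/(3K_1)}\big)\ge(1-e^{-1})\min(K_1,N/3)\ge\min(K,N)/5\ge\alpha.$$

Fix a $w$ at which this expectation equals $\alpha$. By symmetry, each agent is used with probability $\alpha/N$. Thus $S^*\ge\Psi(a)+\lambda_0\alpha$. The policy makes at most $\alpha T+\mathtt{Vio}(T)$ pulls in expectation.

In both cases, we obtain

$$\mathtt{Reg}(T)+\lambda_0\mathtt{Vio}(T)\ge\Gamma_\sigma. \tag{5}$$

**Step II:** A test edge of cost above $c_{\min}+2\varepsilon$ has weight below $-\varepsilon$, so deleting it gains at least $\varepsilon$. The expected number of cheaper test edges in a slot is at most $2K_0NL\varepsilon$. Therefore

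$$\mathbb E_\sigma[\text{number of pulls of test arms}]\le\Gamma_\sigma/\varepsilon+2K_0NL\varepsilon T. \tag{6}$$

Call an agent a *witness* for test arm $k$ in slot $t$ if his cost is

- at most $c_{\min}+\varepsilon/2$ on arm $k$,
- above $c_{\min}+\varepsilon$ on every other test arm, and
- above $c_{\min}+w$ on every reference arm.

Let $E_k^t$ be the event that a witness exists. This event does not involve $\sigma$ and is independent of the past. By (4), each agent is a witness with probability at least $\ell\varepsilon/8$. Hence

$$\Pr(E_k^t)\ge1-e^{-N\ell\varepsilon/8}\ge N\ell\varepsilon/16. \tag{7}$$

Define the *mistake* $M_k^t$ as the event that $E_k^t$ occurs and arm $k$ is either pulled with $\sigma_k=-1$ or left idle with $\sigma_k=1$.

We improve $x^t$ as follows. First delete all edges of nonpositive weight, which gains at least $\varepsilon$ for each pulled arm with $\sigma_k=-1$. Next give each idle arm with $\sigma_k=1$ to a witness, if it has one. That witness is now free, because all his other edges are negative, and different arms have different witnesses. Each added edge gains at least $\varepsilon/2$. Thus

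$$\Gamma_\sigma\ge\frac\varepsilon2\sum_t\sum_{k\text{ test}}\Pr\nolimits_\sigma(M_k^t). \tag{8}$$

**Step III:** We show that some $\sigma$ has $\Gamma_\sigma\ge\ell K_0N\varepsilon^2T/128$. We may assume $\Gamma_\sigma\le K_0NL\varepsilon^2T$ for all $\sigma$, as otherwise this is immediate. By (6), the test arms are then pulled at most $3K_0NL\varepsilon T$ times in expectation.

Let $\sigma^k$ reverse the sign of arm $k$, and also that of its partner in case (ii). Let $P_\sigma$ be the law of all observations. The two Bernoulli laws with means $m\pm\varepsilon$ have divergence at most $16\varepsilon^2/\nu$, since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. In the chain rule for divergence, only pulls of the modified arms contribute. Each arm is modified for at most two values of $k$, so

$$\frac1{K_0}\sum_k\mathrm{KL}(P_\sigma\|P_{\sigma^k})\le\frac{96NL\varepsilon^3T}{\nu}=\frac{96L\delta^3}{\nu}\le\frac12.$$

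By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_\sigma,P_{\sigma^k})$ over $k$ is at most $1/2$.

Given the past and $E_k^t$, the probability of pulling arm $k$ is the same function of the past under every $\sigma$. Hence

$$\Pr\nolimits_\sigma(M_k^t)+\Pr\nolimits_{\sigma^k}(M_k^t)\ge\Pr(E_k^t)\big(1-\mathrm{TV}(P_\sigma,P_{\sigma^k})\big).$$

Averaging (8) over the allowed $\sigma$ and using (7) gives

$$\max_\sigma\Gamma_\sigma\ge\frac\varepsilon2\cdot T\cdot\frac{N\ell\varepsilon}{32}\cdot\frac{K_0}2=\frac{\ell K_0N\varepsilon^2T}{128}\ge\frac{\ell\delta^2}{384}K(NT)^{1/3}.$$

Both claims now follow from (5). $\square$

## APPENDIX B

**Proof of Theorem 2.** Step I treats incentives, fairness, and profit. Steps II and III bound the loss in one block, and Step IV adds up the blocks.

**Step I:** In Auction 1, an agent with true costs $c_n$ has payoff

$$\langle a-(c_n,\hat c_{-n}),x\rangle-h_{-n}(a,\hat c).$$

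The last term does not depend on his bid. A truthful bid maximizes the first term and gives payoff $h-h_{-n}\ge0$.

An exhausted agent has $\lambda_n^t=1\ge\hat r_k^t$, so he has no positive edge and is never assigned. Thus $\mathtt{Vio}(T)=0$.

Deleting the edge of agent $n$ shows that $h-h_{-n}$ is at most its weight, and is zero if he has no edge. Hence $y_n^t\le\sum_k\hat r_k^tx^t_{n,k}$. Each value $U_k(j)$ is in force for at most one pull of arm $k$. Lemma 3 therefore gives

$$-\mathtt{Pro}(T)\le\mathbb E\sum_{t,n,k}(\hat r_k^t-\bar r_k)^+x^t_{n,k}\le7K/\Delta. \tag{9}$$

**Step II:** Define the potential

$$F_R(b)=\min_{\mu\in[0,1]^N}\big\{R\,\Psi(\bar r\ominus\mu)+\langle\mu,b\rangle\big\}.$$

Taking $\mu=0$ shows that $F_R(b)\le RK$. Fix a block and condition on the history before it. In Steps II and III, sums run over the slots of this block. The final quota vector is $b'=b-\sum_tf(x^t)=(R-s)\rho+\sum_tu^t\ge0$. The *loss* of the block is

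$$Q=F_R(b)-F_{R-s}(b')-\sum_tS_t.$$

Let $D(\mu)=\Psi(\bar r\ominus\mu)+\langle\mu,\rho\rangle$, and let $D^*$ be its minimum on $[0,1]^N$, so that $F_R(b)=RD^*$. Define

$$d(\mu)=D(\mu)-D^*,\qquad z_t(\mu)=\langle\lambda^t-\mu,u^t\rangle,\qquad\beta_t=B(\bar r\ominus\lambda^t,a^t).$$

Choose a minimizer $\mu^\circ$ for $F_{R-s}(b')$ with $\mu_n^\circ=1$ whenever $b'_n=0$. This is possible because $\Psi$ is monotone. Then

$$\langle\mu^\circ,b\rangle\le\langle\mu^\circ,b'\rangle+sK\le F_{R-s}(b')+sK\le RK,$$

so $\mu^\circ\in\Lambda$. Round its coordinates down to multiples of $1/T$, and call the result $\hat\mu$. This vector lies in every set $\Lambda^{t+1}$ used in the block. Rounding increases the minimized expression by at most $N$, so

$$F_{R-s}(b')\ge(R-s)D(\hat\mu)+\sum_t\langle\hat\mu,u^t\rangle-N.$$

Since $R-s\ge2s$ and $d\ge0$, it follows that

$$Q\le\sum_t\big(D^*-S_t-\langle\lambda^t,u^t\rangle\big)+\sum_t\big(z_t(\hat\mu)-2d(\hat\mu)\big)+N. \tag{10}$$

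Write $\mathbb E_t$ for expectation given the history before slot $t$. For any $\mu$ determined by this history, the definition of $B$ gives

$$\mathbb E_t\big[S_t+\langle\mu,u^t\rangle\big]=D(\mu)-B(\bar r\ominus\mu,a^t). \tag{11}$$

Taking $\mu=\lambda^t$ shows that the first sum in (10) has expectation at most $\mathbb E\sum_t\beta_t$.

**Step III:** The vector $\hat\mu$ depends on the whole block, so the second sum in (10) needs a uniform bound. Fix $\mu\in\Lambda$. Write $z_t=z_t(\mu)$ and $m_t=\mathbb E_tz_t$, and note that $|z_t|\le2K$. Applying (11) at $\lambda^t$ and at $\mu$ gives

$$q_t\triangleq m_t+d(\mu)+\beta_t=d(\lambda^t)+B(\bar r\ominus\mu,a^t)\ge B(\bar r\ominus\mu,a^t)\ge0.$$

In particular, $m_t^2\le2K|m_t|\le2K(q_t+d(\mu)+\beta_t)$. Moreover,

$$\langle\lambda^t-\mu,f(x^t)\rangle=\langle(\bar r\ominus\mu)-a^t,x^t\rangle-\langle(\bar r\ominus\lambda^t)-a^t,x^t\rangle.$$

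Lemma 1 applies to both terms on the right. It bounds the conditional variance of $z_t$ by $2\kappa(q_t+\beta_t+4K/T)$. Since $2K\le\kappa$,

$$\mathbb E_tz_t^2\le3\kappa\big(q_t+d(\mu)+\beta_t+4K/T\big).$$

Using $12\gamma\kappa=1$, we get

$$4\gamma\,\mathbb E_tz_t^2-m_t\le2d(\mu)+2\beta_t+4K/T. \tag{12}$$

Let $\xi_t(\mu)=2\gamma z_t^2-z_t$. As $\gamma|z_t|\le1/48$, we have $|\gamma\xi_t|\le1$ and $\xi_t^2\le2z_t^2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields

$$\mathbb E_te^{\gamma\xi_t}\le\exp\big(\gamma(4\gamma\,\mathbb E_tz_t^2-m_t)\big).$$

Define $Z(\mu)=\sum_t\big(\xi_t(\mu)-2d(\mu)-2\beta_t-4K/T\big)$. By (12), $\mathbb Ee^{\gamma Z(\mu)}\le1$. The vector $\hat\mu$ lies in a fixed subset of $\Lambda$ with at most $(T+1)^N$ points. Summing over these points and applying Jensen's inequality gives

$$\mathbb EZ(\hat\mu)\le N\ln(T+1)/\gamma.$$

On every sample path, doubling the bound of Lemma 4 and subtracting $\sum_tz_t(\hat\mu)$ gives

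$$\sum_tz_t(\hat\mu)\le\sum_t\xi_t(\hat\mu)+2\gamma N+\frac N{2\gamma}\ln(1+T^3).$$

Substituting the last two bounds into (10), we obtain, for an absolute constant $C'$,

$$\mathbb EQ\le3\,\mathbb E\sum_t\beta_t+C'KN\ln^2T/\ell. \tag{13}$$

**Step IV:** Weak duality gives $S^*\le\Psi(\bar r\ominus\mu)+\langle\mu,\phi\rangle$ for all $\mu\ge0$. Hence the initial potential is at least $TS^*-N$. The final potential is at most $2K$. Each block multiplies $R-2$ by at most $2/3$, so there are at most $4\ln T$ blocks. Summing (13) over them gives

$$\mathtt{Reg}(T)\le3\,\mathbb E\sum_t\beta_t+4C'KN\ln^3T/\ell+N+2K.$$

Finally, apply Lemma 2 with $e=\hat r^t-\bar r$, followed by Lemma 3 and (9):

$$\mathbb E\sum_t\beta_t\le\frac{NL}2\cdot15KT\Delta^2+\frac{7K}\Delta\le15K(LNT)^{1/3}.\qquad\square$$

## APPENDIX C

**Proof of Theorem 3.** For each arm, the expected number of agents with cost below $c_{\min}+1/(4L)$ is at least $\ell N/(4L)\ge2K$. By the Chernoff bound, every arm has at least $K$ such agents, except with probability at most $Ke^{-\ell N/(32L)}$.

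On this event, an idle arm would always have a free agent with a positive edge. So both the auction and the welfare-maximizing assignment use all arms. Both therefore select the cheapest assignment that covers all arms.

On the complementary event, the auction has nonnegative welfare and loses at most $K$. Summing over the slots gives the bound. $\square$

**Proof of Corollary 1.** In the stated range, (3) holds and $N\ln^3T\le(NT)^{1/3}$. Theorems 1(i) and 2 give part (i), and hence the regret claim in part (ii).

For the degradation, take an optimal vertex $p$ of the program defining $S^\dagger$. It has at most $\lceil\alpha\rceil$ nonzero coordinates. Select each arm $k$ with probability $p_k$, and give the selected arms in turn to their cheapest free agents. By symmetry, this rule respects the caps.

Each selected arm costs at most the $\lceil\alpha\rceil$-th smallest of its $N$ costs. Moreover, $c-c_{\min}\le G_{n,k}(c)/\ell$, and the $j$-th smallest of $N$ uniform variables has mean $j/(N+1)$. Thus

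$$S^\dagger-S^*\le\frac{\alpha\lceil\alpha\rceil}{\ell(N+1)}.$$

Since $(1+\beta)/3\le1-\beta$, we conclude that $\mathtt{Deg}(T)=O(T^{1-\beta})$. $\square$

## APPENDIX D
## LEMMA 1 AND LEMMA 2

Both lemmas use the *threshold* of an edge $i=(n,k)$. Fix $a$ and all costs except $c_i$. Let $x^1$ be the best assignment containing $i$, and let $x^0$ be the best assignment avoiding it. They are almost surely unique and do not depend on $c_i$. The weight of $x^1$ minus that of $x^0$ equals $\theta_i-c_i$, for a number $\theta_i$ that does not depend on $c_i$. Thus $x(a,c)=x^1$ if $c_i<\theta_i$, and $x(a,c)=x^0$ if $c_i>\theta_i$.

The symmetric difference of $x^1$ and $x^0$ is a single path or cycle. Indeed, switching a component that avoids $i$ would change the two weights by opposite amounts, contradicting uniqueness.

For a matrix $v$, write $x=x(a,c)$ and

$$Y=h(a+v,c)-\langle a+v-c,x\rangle\ge0,$$

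so that $\mathbb EY=B(a+v,a)$.

**Lemma 1.** *For every matrix $a$ and every $v=e\ominus e'$ with $\|e\|_\infty,\|e'\|_\infty\le1$,*

$$\mathrm{Var}\langle v,x(a,c)\rangle\le\kappa\big(B(a+v,a)+2K/T\big).$$

**Proof of Lemma 1.** Let $\mathbb E_i$ and $\mathrm{Var}_i$ refer to $c_i$, with the other costs fixed. The Efron–Stein inequality [17, Theorem 3.1] states that a square-integrable function $Z$ of independent variables satisfies $\mathrm{Var}\,Z\le\sum_i\mathbb E\,\mathrm{Var}_iZ$. We apply it to $Z=\langle v,x\rangle$.

**Step I:** Let $J=\langle v,x^1-x^0\rangle$ and $p_i=G_i(\theta_i)$. Only the endpoints of the alternating path contribute to $J$, so $|J|\le2$. Also $\mathrm{Var}_iZ=J^2p_i(1-p_i)$. Assume that this variance is nonzero.

Let $I=[c_{\min},\theta_i)$ if $J<0$, and $I=(\theta_i,1]$ if $J>0$. For $c_i\in I$, switching between $x^0$ and $x^1$ shows that $Y\ge|J|-|c_i-\theta_i|$. There are two cases.

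- If $I$ has length at least $|J|/2$, then $\mathbb E_i[Y\mathbf 1_I]\ge\ell J^2/4$.
- Otherwise, $Y\ge|J|/2\ge J^2/4$ throughout $I$.

In both cases, $J^2\Pr(c_i\in I)\le(4/\ell)\mathbb E_i[Y\mathbf 1_I]$. For $J<0$, the set $I$ has probability $p_i$ and $\mathbf 1_I=x_i$. For $J>0$, it has probability $1-p_i$ and $\mathbf 1_I=1-x_i$. Consequently,

$$\mathrm{Var}_iZ\le\frac4\ell\,\mathbb E_i\big[Y\big(x_i+(1-x_i)p_i\big)\big].$$

Put $W_k=\sum_n(1-x_{n,k})p_{n,k}$. Since $\sum_ix_i\le K$,

$$\mathrm{Var}\,Z\le\frac4\ell\,\mathbb E\Big[Y\Big(K+\sum_kW_k\Big)\Big]. \tag{14}$$

**Step II:** We bound the tail of $W_k$ independently of $N$. Fix the costs of all other arms. Let $w_n$ be the best weight of an assignment containing $(n,k)$. The variables $w_n$ are now independent, with continuous CDFs $P_n$.

If $x_{n,k}=0$, the best assignment avoiding $(n,k)$ has weight $h(a,c)$. Therefore $p_{n,k}=1-P_n(h(a,c))$. With $w^*=\max_nw_n\le h(a,c)$, we get

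$$W_k\le\sum_n\big(1-P_n(w^*)\big)\le-\ln\prod_nP_n(w^*).$$

The function $\prod_nP_n$ is the CDF of $w^*$, so the right side is a standard exponential variable. Hence $\mathbb E(W_k-\ln T)^+\le1/T$.

Since $Y\le\langle v,x(a+v,c)-x\rangle\le4K$, it follows that

$$\mathbb E[YW_k]\le\ln T\cdot\mathbb EY+4K/T.$$

Substituting into (14) and using $\ln T\ge1$ proves the lemma. $\square$

**Lemma 2.** *For every matrix $a$ and every $e\in\mathbb R^K$, with $e_k^-=\max(-e_k,0)$,*

$$B\big(a-(e\ominus0),a\big)\le\frac{NL}2\sum_k(e_k^-)^2+\mathbb E\sum_{n,k}e_k^+x_{n,k}(a,c).$$

**Proof of Lemma 2.** Let $v=e^-\ominus0$. By monotonicity of $h$, the left side is at most $\mathbb EY+\mathbb E\sum_{n,k}e_k^+x_{n,k}$.

Split the symmetric difference of $x$ and $x(a+v,c)$ into alternating paths and cycles. Then $Y$ is the sum of the gains, under $a+v$, from switching each component in $x$. A component adds at most one unused arm, because a path with two arm endpoints adds one of them and removes the other. There are two cases.

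- If a component adds no arm, its gain is nonpositive, because $x$ is optimal for $a$ and $v\ge0$.
- If it adds arm $k$ through edge $i=(n,k)$, then $c_i>\theta_i$ almost surely, and the switch loses at least $c_i-\theta_i$ under $a$. Its gain under $a+v$ is at most $e_k^--(c_i-\theta_i)$.

Therefore

$$Y\le\sum_{n,k}\big(e_k^--(c_{n,k}-\theta_{n,k})\big)^+\mathbf 1\{c_{n,k}>\theta_{n,k}\}.$$

The cost $c_{n,k}$ is independent of $\theta_{n,k}$ and has density at most $L$. So each term has expectation at most $L(e_k^-)^2/2$. $\square$

## APPENDIX E
## LEMMA 3 AND LEMMA 4

The successive observations of an arm, extended by independent draws after its last pull, form an IID sequence. We define $U_k(j)$ for all $j$ from this sequence.

**Lemma 3.** *For every arm $k$,*

$$\sum_{j\ge0}\mathbb E\big(U_k(j)-\bar r_k\big)^+\le\frac7\Delta,\qquad\mathbb E\sup_{j\ge0}\big[\big(\bar r_k-U_k(j)\big)^+\big]^2\le15\Delta^2.$$

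**Proof of Lemma 3.** Projection onto $[0,1]$ can only reduce either error.

**Step I:** Since $\omega$ is nonincreasing,

$$\sum_{j\ge1}\omega(j)\le\frac2\Delta\int_0^1\sqrt{\frac{\ln(1/y)}y}\,dy=\frac{2\sqrt{2\pi}}\Delta.$$

By Hoeffding's inequality,

$$\sum_{j\ge1}\mathbb E\big(\tilde r_k(j)-\bar r_k-\Delta\big)^+\le\int_\Delta^\infty\sum_{j\ge1}e^{-2jy^2}dy\le\frac1{2\Delta}.$$

The term $j=0$ is at most $1\le1/\Delta$. Adding the three bounds gives the first claim.

**Step II:** For $i\ge0$, let $\tau_i=2^{i+1}\Delta^2$ and

$$V_i=\max_{2^i\le j<2^{i+1}}\big(\bar r_k-\tilde r_k(j)-\omega(j)\big)^+.$$

Hoeffding's maximal inequality states that $\Pr\big(\max_{j\le M}j(\bar r_k-\tilde r_k(j))\ge z\big)\le e^{-2z^2/M}$ for $z\ge0$. With $M=2^{i+1}$, it gives, for $y>0$,

$$\Pr(V_i>y)\le\exp\big(-2^i(y+\omega(2^{i+1}))^2\big)\le e^{-2^iy^2}\min(1,\tau_i^2).$$

Thus $\mathbb EV_i^2\le2\Delta^2\min(\tau_i,1/\tau_i)$, and $\sum_i\mathbb EV_i^2\le8\Delta^2$. The underestimate never exceeds $\Delta+\sup_iV_i$. Its second moment is therefore at most $(1+\sqrt8)^2\Delta^2\le15\Delta^2$. $\square$

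The last lemma is the Online Newton Step bound of [15], adapted to shrinking domains.

**Lemma 4.** *If $\mu$ lies in every set $\Lambda^{t+1}$ used in a block, then over that block*

$$\sum_tz_t(\mu)\le\gamma\sum_tz_t(\mu)^2+\gamma N+\frac N{4\gamma}\ln(1+T^3).$$

**Proof of Lemma 4.** The optimality condition for (2) gives

$$\langle u^t,\lambda^{t+1}-\mu\rangle\le\gamma\big(\|\lambda^t-\mu\|_{A_t}^2-\|\lambda^{t+1}-\mu\|_{A_t}^2-\|\lambda^{t+1}-\lambda^t\|_{A_t}^2\big).$$

Also,

$$\langle u^t,\lambda^t-\lambda^{t+1}\rangle\le\gamma\|\lambda^{t+1}-\lambda^t\|^2_{A_t}+\frac1{4\gamma}\|u^t\|^2_{A_t^{-1}}.$$

Add these inequalities and sum over the block. Since $\|\lambda^t-\mu\|^2_{A_t}=\|\lambda^t-\mu\|^2_{A_{t-1}}+z_t(\mu)^2$, the distance terms total at most $\gamma N+\gamma\sum_tz_t(\mu)^2$. For the remaining terms,

$$\|u^t\|^2_{A_t^{-1}}=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}}.$$

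As $\|u^t\|_\infty\le T$, the final matrix has trace at most $N(1+T^3)$. Its determinant is thus at most $(1+T^3)^N$, and the claim follows. $\square$

## REFERENCES

[1] Z. Wang, L. Gao, and J. Huang, "Socially-optimal mechanism design for incentivized online learning," *IEEE INFOCOM*, 2022, arXiv:2112.14338, and its online technical report.

[2] J. Weed, V. Perchet, and P. Rigollet, "Online learning in repeated auctions," *COLT*, 2016.

[3] A. Goldenshluger and A. Zeevi, "Woodroofe's one-armed bandit problem revisited," *Annals of Applied Probability*, 2009.

[4] J. Achddou, O. Cappé, and A. Garivier, "Efficient algorithms for stochastic repeated second-price auctions," *ALT*, 2021.

[5] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with knapsacks," *Journal of the ACM*, 2018.

[6] S. Agrawal and N. Devanur, "Linear contextual bandits with knapsacks," *NeurIPS*, 2016.

[7] S. Jasin and S. Kumar, "A re-solving heuristic with bounded revenue loss for network revenue management with customer choice," *Mathematics of Operations Research*, 2012.

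[8] X. Li and Y. Ye, "Online linear programming: Dual convergence, new algorithms, and regret bounds," *Operations Research*, 2022.

[9] R. Bray, "Logarithmic regret in multisecretary and online linear programs with continuous valuations," *Operations Research*, 2024.

[10] Y. Chen and W. Wang, "Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming," arXiv:2501.01716, 2025.

[11] W. Gao, D. Ge, C. Sun, C. Xue, and Y. Ye, "Beyond $O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming," arXiv:2501.02761, 2025.

[12] Y. Dai, N. Golrezaei, and P. Jaillet, "Efficiency, feasibility, and incentive-awareness in constrained online resource allocation," arXiv:2507.09473, version of July 2026.

[13] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[14] T. Lattimore, "The Pareto regret frontier for bandits," *NeurIPS*, 2015.

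[15] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 2007.

[16] W. Koolen, P. Grünwald, and T. van Erven, "Combining adversarial guarantees and stochastic fast rates in online learning," *NeurIPS*, 2016.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
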